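\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\om}{\omega}
\newcommand{\omt}{\widetilde\omega}
\newcommand{\omh}{\widehat\omega}
\newcommand{\omb}{\bar\omega}
\newcommand{\EB}{\widehat\theta_a^{EB}}
\newcommand{\MSEM}{\mathrm{MSEM}}
\newcommand{\msem}{\mathrm{msem}}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Nc}{\mathcal N}
\newcommand{\ca}{\mathbf c_a}
\newcommand{\pf}[1]{\bigskip\noindent{\bf #1.}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title{Uncertainty of Empirical Best Linear Unbiased Predictors in High-Dimensional Nested-Error Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the empirical best linear unbiased predictor (EBLUP) in the multivariate nested-error regression model when the number $k$ of responses and the number $s$ of regression coefficients grow with the number $m$ of areas. The known second-order approximation of its mean squared error (MSE) matrix has error $O\{(k+s)^2/m^2\}$, and the same bound holds for the bias of the associated estimator. This order is attained, so both lose second-order accuracy at $k\asymp\sqrt m$. We construct an estimator of the MSE matrix with bias $O[\exp\{-cm/\log(2k)\}]$ and variance $O(1/m)$ in every direction, for dimensions up to a small constant multiple of $m$. In the same range we give confidence intervals with coverage error $O(m^{-r})$ for any prescribed $r$.
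\end{abstract}

\section{Introduction}

Small area estimation uses linear mixed models to pool information over areas whose own samples are too small for direct estimation. For unit-level data the standard model is the nested-error regression model of Battese, Harter and Fuller (1988), and the standard predictor is the empirical best linear unbiased predictor (EBLUP). Its mean squared error (MSE) is usually estimated with bias $o(m^{-1})$, where $m$ is the number of areas, by the method of Prasad and Rao (1990) and Das, Jiang and Rao (2004). Rao and Rao (2026) give a recent review.

\medskip
This paper concerns the multivariate nested-error regression (MNER) model, with $k$ responses, $s$ regression coefficients and two unknown covariance matrices. Prediction in this model was studied by Fuller and Harter (1987), by Datta, Day and Basawa (1999) and, with survey weights, by Acero, Morales and Molina (2026). The closest work is Ito and Kubokawa (2018). For bounded $k$ and $s$ and nonsingular covariance matrices, they approximated the MSE matrix of the EBLUP with error $O(m^{-3/2})$ and estimated it with bias $O(m^{-3/2})$. They also gave a confidence interval with coverage error $o(m^{-1})$.

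\medskip
The model has $d=s+k(k+1)$ parameters, so that $d$ exceeds $m$ already for moderate $k$. Iterating the parametric bootstrap yields higher powers of $1/m$ when $d$ is fixed (Hall and Maiti, 2006). For growing $d$, Chatterjee, Lahiri and Li (2008) obtained intervals with coverage error $O(d^3N^{-3/2})$ under $d^2/N\to0$, where $N$ is the total sample size. With bounded area sizes their condition requires $k=o(m^{1/4})$. We know of no second-order theory for the EBLUP with $k$ proportional to $m$, where $d$ is of order $m^2$.

\medskip
We first determine the range of the existing formulas. Their errors are $O\{(k+s)^2/m^2\}$, and an exact calculation shows that this is sharp. Our main result then removes the effect of the dimension. For the same EBLUP, and for dimensions up to a constant multiple of $m$, we estimate the MSE matrix with a bias smaller than every power of $1/m$ and with the optimal order $1/m$ of variance. The design may be unbalanced, and the covariates may differ between responses. With a milder truncation in the EBLUP, the covariance matrix of the random effects may be singular.

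\medskip
We also treat interval estimation, for which second-order corrections in fixed dimension are given by Diao et al.\ (2014) and Yoshimori and Lahiri (2014), among others. Our intervals have coverage error $O(m^{-r})$ for any prescribed $r$, with a constant free of the dimension.

\medskip
The bias correction is borrowed from the estimation of smooth functionals: one expands about a pilot estimator and estimates each term unbiasedly from the remaining data. See Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026), and Koltchinskii (2021) for the iterated bootstrap in dimension $m^\gamma$, $\gamma<1$. Our contribution lies in two bounds. First, up to an exponentially small error, the MSE matrix is a bounded holomorphic function of the covariance matrices on an operator-norm ball whose radius is free of the dimension. Second, the correction of such a function has variance $O(1/m)$ uniformly in its order, even for $k\asymp m$. For the latter we use a device of Ortega-Cerd\`a, Ouna\"ies and Seip (2009) for extracting the multilinear part of a polynomial. Cumulants are handled by the recursion of Nourdin and Peccati (2010).

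\medskip
Section 2 defines the EBLUP and states the assumptions. Sections 3 and 4 contain the results on the MSE matrix and on confidence intervals. Section 5 gives the example showing sharpness, and Section 6 contains the proofs.

\section{Empirical Best Linear Unbiased Prediction in Growing Dimension}

The MNER model is
$$
y_{ij}=X_{ij}^\top\beta+v_i+\varepsilon_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n_i,
$$
where $X_{ij}$ is a known $s\times k$ matrix and the vectors $v_i\sim\Nc_k(0,\Psi)$ and $\varepsilon_{ij}\sim\Nc_k(0,\Sigma)$ are independent. Put $N=\sum_in_i$ and $\om=(\Psi,\Sigma)$. The stacked data satisfy $y\sim\Nc_{Nk}(X\beta,D)$, where $D=D(\om)$ has diagonal blocks $1_{n_i}1_{n_i}^\top\otimes\Psi+I_{n_i}\otimes\Sigma$. We use the Euclidean norm for vectors, the operator norm for matrices, and $\|\om\|=\max(\|\Psi\|,\|\Sigma\|)$. Let $\Omega$ be the open set of pairs of real symmetric matrices for which $D$ is positive definite.

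The target is $\theta_a=\ca^\top\beta+v_a$ for a given $s\times k$ matrix $\ca$. Write $\bar y_a$ and $\bar X_a$ for area means, $\Lambda_i=\Psi+n_i^{-1}\Sigma$ and $B=\Psi\Lambda_a^{-1}$. The best linear unbiased predictor is
$$
\widehat\theta_a(\om)=\ca^\top\widehat\beta(\om)+B\{\bar y_a-\bar X_a^\top\widehat\beta(\om)\},\qquad
\widehat\beta(\om)=(X^\top D^{-1}X)^{-1}X^\top D^{-1}y .
$$

\medskip
Let $e_{ij}$ be the ordinary least squares residuals, and let $\tilde e_{ij}$ be the least squares residuals after centering responses and covariates within areas. Define
$$
S_T=\frac1N\sum_{i,j}e_{ij}e_{ij}^\top,\qquad S_W=\frac1{N-m}\sum_{i,j}\tilde e_{ij}\tilde e_{ij}^\top,\qquad
\omt=(\widetilde\Psi,\widetilde\Sigma)=\Lc(S_T-S_W,S_W).
$$
Here $\Lc$ is a known linear map on pairs of symmetric matrices, which allows for a bias correction. We consider two estimators,
$$
{\rm(a)}\ \ \omh=\omt,\qquad\qquad{\rm(b)}\ \ \omh=(\widetilde\Psi_+,\widetilde\Sigma),
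$$
where the subscript $+$ replaces negative eigenvalues by zero. In both cases, $\omh$ is reset to $(0,S_W)$ unless $D(\omh)\succeq I_N\otimes S_W/2$. The EBLUP is $\EB=\widehat\theta_a(\omh)$.

\medskip
Each of the $sk$ entries of $X_{ij}$, followed over all units, gives a vector in $\mathbb R^N$. Let $\mathcal X$ be the span of these vectors and $p=\dim\mathcal X$. Thus $p$ counts the linearly independent scalar covariates. Always $p\le sk$, and $p\le s$ if each response has its own coefficients. For a fixed $K$ we assume:

\medskip
(A1) $n_i\le K$ for all $i$, and $N-m\ge m/K$.

(A2) $X^\top X$ is nonsingular, and $\ca^\top(X^\top X)^{-1}\ca$ and $\bar X_a^\top(X^\top X)^{-1}\bar X_a$ have norms at most $K/m$.

(A3) $K^{-1}I\preceq\Sigma\preceq KI$, $0\preceq\Psi\preceq KI$ and $\|\Lc-{\rm id}\|\le K(k+s)/m$. In case (b), also $\Psi\succeq K^{-1}I$.

(A4) $k+s+p\le c_0m$.

\medskip\noindent
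Each theorem asserts the existence of positive constants $c_0,c,C$ that depend only on $K$, and in Theorem \ref{t3} also on $r$ and $\alpha$.

The linear map $\om\mapsto E(S_T-S_W,S_W)$ is within $Cs/m$ of the identity, by the rank argument following Lemma \ref{l1}. Its inverse is therefore an admissible $\Lc$, after enlarging $K$, and makes $\omt$ exactly unbiased. Ito and Kubokawa (2018) instead reduce the divisor of $S_W$ by at most $s$ and subtract the estimated bias of $S_T$. Their estimator is of type (b) and is never reset, so our results cover their EBLUP. If $k>N-m$, their estimator of $\Sigma$ is singular and their EBLUP is undefined. Hence the range of $k$ in (A4) is the largest possible up to a constant factor.

\section{Evaluation of the MSE Matrix of EBLUP}

Let $\MSEM=E[(\EB-\theta_a)(\EB-\theta_a)^\top]$ and $\Delta(\om)=\EB-\widehat\theta_a(\om)$. The vector $\Delta(\om)$ is a function of the least squares residuals. The normal vector $\widehat\theta_a(\om)-\theta_a$ is uncorrelated with these residuals, hence independent of them. As in Kackar and Harville (1984), it follows that $\MSEM=M(\om)$, where
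\begin{equation}\label{M}
M(\om)=G_1(\om)+G_2(\om)+E_\om[\Delta(\om)\Delta(\om)^\top],
\end{equation}
$$
G_1=\Psi-\Psi\Lambda_a^{-1}\Psi,\qquad
G_2=(\ca^\top-B\bar X_a^\top)(X^\top D^{-1}X)^{-1}(\ca-\bar X_aB^\top).
$$
Formula (\ref{M}) involves only the law of $y-X\beta$, and it defines a known real-analytic function on all of $\Omega$. Ito and Kubokawa (2018) approximate its last term by
\begin{align*}
G_3={}&\frac1{n_a^2N^2}\Sigma\Lambda_a^{-1}\sum_{i=1}^mn_i^2\{\Lambda_i\Lambda_a^{-1}\Lambda_i+\tr(\Lambda_a^{-1}\Lambda_i)\Lambda_i\}\Lambda_a^{-1}\Sigma\\
&+\frac1{n_a^2(N-m)}\Big(\Psi+\frac mN\Sigma\Big)\Lambda_a^{-1}\{\Sigma\Lambda_a^{-1}\Sigma+\tr(\Lambda_a^{-1}\Sigma)\Sigma\}\Lambda_a^{-1}\Big(\Psi+\frac mN\Sigma\Big),
\end{align*}
and use the estimator $\msem=G_1(\omh)+G_2(\omh)+2G_3(\omh)$.

\begin{thm}\label{t1}
Under {\rm(A1)--(A4)},
\begin{align*}
\|\MSEM-G_1(\om)-G_2(\om)-G_3(\om)\|&\le C(k+s)^2/m^2,\\
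\|E[\msem]-\MSEM\|&\le C(k+s)^2/m^2+C\|E\omt-\om\|.
\end{align*}
\end{thm}

For bounded dimensions and unbiased $\omt$, both errors are $O(m^{-2})$. They are $o(m^{-1})$ if $k+s=o(\sqrt m)$, and Section 5 shows that this condition cannot be relaxed.

\medskip
To go further, we extract independent unbiased estimates of $\om$ from the data. Let $n_0$ be a most frequent area size. Let $\mathcal V_0\subset\mathbb R^N$ consist of the vectors that sum to zero in every area, and let $\mathcal V_1$ be spanned by the indicators of the areas of size $n_0$. Both spaces have dimension at least $m/K$. Put
$$
\nu=\Big\lfloor\tfrac12\min_{i=0,1}\dim(\mathcal V_i\cap\mathcal X^\perp)\Big\rfloor ,
$$
so that $cm\le\nu\le m$. Fix orthonormal vectors $b_{i1},\dots,b_{i,2\nu}$ in $\mathcal V_i\cap\mathcal X^\perp$, and set $u_{it}=Y^\top b_{it}$, where $Y$ is the $N\times k$ matrix of responses. These vectors are independent functions of the least squares residuals, with $u_{0t}\sim\Nc_k(0,\Sigma)$ and $u_{1t}\sim\Nc_k(0,\Sigma+n_0\Psi)$. Hence
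$$
Z_t=\big(n_0^{-1}(u_{1t}u_{1t}^\top-u_{0t}u_{0t}^\top),\ u_{0t}u_{0t}^\top\big),\qquad t=1,\dots,2\nu,
$$
are independent with mean $\om$. Let $\omb=\nu^{-1}\sum_{t>\nu}Z_t$.

For an integer $J\le\nu$ and a real-analytic function $F$ on an open subset of $\Omega$, define
\begin{equation}\label{U}
\Uc F=\sum_{j=0}^J\frac{(\nu-j)!}{\nu!\,j!}\sum_{\substack{t_1,\dots,t_j\le\nu\\ \rm distinct}}F^{(j)}(\omb)[Z_{t_1}-\omb,\dots,Z_{t_j}-\omb].
\end{equation}
Set $\widehat F=\Uc F$ if $\omb$ is in the domain of $F$ and $\|\Uc F\|\le m$, and $\widehat F=0$ otherwise. Our estimator of the MSE matrix is $\widehat M$, with $M$ given by (\ref{M}).

\begin{thm}\label{t2}
Assume {\rm(A1)--(A4)} and $\log_2m\le J\le c_0m/\log(2k)$. Then:

{\rm(1)} $\|E\widehat M-\MSEM\|\le C2^{-J}$.

{\rm(2)} $E[\{\ell^\top(\widehat M-\MSEM)\ell\}^2]\le C/m$ for every unit vector $\ell\in\mathbb R^k$.

{\rm(3)} If $\Psi\succeq K^{-1}I$, then $\widehat M$ is positive definite with probability at least $1-Ce^{-cm}$, and {\rm(1)} and {\rm(2)} also hold for $\widehat M_+$.
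\end{thm}

The choice $J=\lceil r\log_2m\rceil$ gives bias $O(m^{-r})$, and the largest admissible $J$ gives bias $O[\exp\{-cm/\log(2k)\}]$. Unlike $\msem$, the estimator $\widehat M$ has no closed form, since the derivatives of $M$ are Gaussian integrals. We do not address its efficient computation, and we make no attempt to optimize $c_0$.

\section{Confidence Intervals with Coverage Correct to Any Order}

Fix $\alpha\in(0,1)$, an integer $r\ge1$ and a unit vector $\ell$, and let $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. We recall the Cornish--Fisher expansion. Give weight $j-2$ to a variable $\gamma_j$, $3\le j\le2r+1$. Let $\mathcal E(x;\gamma)$ be the sum of the terms of weight less than $2r$ in
$$
\exp\Big\{\sum_j\frac{\gamma_j}{j!}\Big(-\frac d{dx}\Big)^j\Big\}\Phi(x).
$$
There is a unique polynomial $\pi(\gamma)=z_{\alpha/2}+(z_{\alpha/2}^2-1)\gamma_3/6+\cdots$, with terms of weight less than $2r$, such that the power series of $\mathcal E(\pi(\gamma);\gamma)-(1-\alpha/2)$ has only terms of weight at least $2r$. For $x_2>0$ put
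$$
Q(x_2,\dots,x_{2r+1})=x_2^{1/2}\,\pi\big(x_3x_2^{-3/2},\dots,x_{2r+1}x_2^{-(2r+1)/2}\big).
$$

The half-length of the interval has to account for its own randomness, so we define it recursively. Let $\sigma^2(\om)=\ell^\top\{G_1(\om)+G_2(\om)\}\ell$ and $\zeta_0=0$. Given the function $\zeta_j$, let $\widehat\zeta_j$ be its estimator from Section 3, and let $\kappa_{ij}(\om)$ be the $i$th cumulant under $\om$ of
$$
T_j(\om)=\ell^\top\Delta(\om)-\widehat\zeta_j .
$$
On the subset of $\Omega$ where $\sigma^2+\kappa_{2j}>0$, set
$$
\zeta_{j+1}=Q(\sigma^2+\kappa_{2j},\kappa_{3j},\dots,\kappa_{2r+1,j}).
$$
All these functions are known, so $\ell^\top\EB\pm\widehat\zeta_r$ depends only on the data.

\begin{thm}\label{t3}
Assume {\rm(A1)--(A4)}, $\ell^\top\Psi\ell\ge1/K$ and $r\log_2m\le J\le c_0m/\log(2k)$. Then
$$
\Big|P\big(|\ell^\top\EB-\ell^\top\theta_a|\le\widehat\zeta_r\big)-(1-\alpha)\Big|\le Cm^{-r},
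$$
and $E[\{\widehat\zeta_r-z_{\alpha/2}(\ell^\top\MSEM\,\ell)^{1/2}\}^2]\le C/m$.
\end{thm}

\section{An Exact Example}

Take $n_i=n\ge2$, $X_{ij}=\ca=I_k$ and $\Psi=\Sigma$, so that $s=k$ and $p=1$. Choose $\Lc$ so that $\omt$ is unbiased. Put
$$
f=N-m,\qquad\lambda=\frac{m-1}{m-k-2},\qquad\Sigma_*=\frac{\Sigma}{n(n+1)}.
$$

\begin{prop}\label{p1}
In this example, under {\rm(A1)--(A4)} and up to errors of norm at most $Ce^{-cm}$,
\begin{align*}
\MSEM-G_1-G_2-G_3&=\Big\{\frac{(k+1)^2}{m(m-k-2)}+\frac{(k+1)\{\lambda(k+1)-1\}}{mf}\Big\}\Sigma_*,\\
E[\msem]-\MSEM&=2\lambda\Big\{\frac{(k+1)(k+2)}{mf}+\frac{k+3}{f^2}\Big\}\Sigma_* .
\end{align*}
Moreover, every estimator of the first diagonal entry of $\MSEM$ has mean squared error at least $c/m$ at one of the two values $\Sigma=I$ and $\Sigma={\rm diag}(1+m^{-1/2},1,\dots,1)$.
\end{prop}

Thus both orders in Theorem \ref{t1} and the order in Theorem \ref{t2}(2) are sharp. In this example $\msem$ is second-order unbiased if and only if $k=o(\sqrt m)$. For $k\asymp m$ its bias does not even tend to zero, whereas that of $\widehat M$ can be made $O(e^{-cm/\log m})$.

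\section{Proofs}

Take $r=1$ except in connection with Theorem \ref{t3}. Write $\tau=\{(k+s)/m\}^{1/2}$ and $\|U\|_q=(E\|U\|^q)^{1/q}$. A quantity is \emph{negligible} if it is at most $Ce^{-cm}$. Orders of moments and derivatives are bounded in terms of $r$, unless another range is indicated. All radii below depend only on $K,r,\alpha$. The constant $c_0$ is chosen last, to meet finitely many smallness conditions. By (A4), a small $c_0$ also makes $m$ large.

Let $\Bc(\rho)$ be the ball of radius $\rho$ about the true $\om$ in the space of pairs of \emph{complex} symmetric matrices. Transposition never includes conjugation. Let $\xi=y-X\beta$, with area means $\bar\xi_i$, and let $\eta=(\bar\xi_a^\top,m^{-1/2}\xi^\top)^\top$. Then $\widehat\theta_a(\om')=\ca^\top\beta+H(\om')\eta$, where
$$
H=(B,\sqrt m\,L),\qquad L=(\ca^\top-B\bar X_a^\top)(X^\top D^{-1}X)^{-1}X^\top D^{-1}.
$$
For $x\in\mathbb R^k$, let $\iota x\in\mathbb R^{Nk}$ equal $x$ at each unit of area $a$ and zero elsewhere, so that $X^\top D^{-1}\iota=\bar X_a\Lambda_a^{-1}$. With $X_0=X(X^\top X)^{-1/2}$, the eigenvalues of $D$, $\Lambda_i$ and $X_0^\top D^{-1}X_0$ at $\om$ lie in $[c,C]$. By Neumann series and (A2), the following functions are holomorphic on a ball $\Bc(\rho_0)$, and there
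\begin{equation}\label{hol}
\|H\|+\|G_1\|\le C,\qquad\|L\iota\|+\|G_2\|\le C/m,\qquad\|G_3\|\le Ck/m .
\end{equation}

For $\om'\in\Bc(\rho_0)$ and $D=D(\om)$, use the binomial series to define
$$
A(\om')=D^{1/2}\big[I+D^{-1/2}\{D(\om')-D\}D^{-1/2}\big]^{1/2}.
$$
This matrix is holomorphic in $\om'$, bounded, and real for real $\om'$, and $A(\om')A(\om')^\top=D(\om')$. The phrase ``under $\om'$'' means that $\xi=A(\om')g$, with $g$ a real standard normal vector. For real $\om'$ this is the usual model. The symbol $\nabla$ denotes differentiation in $g$, and $\|\nabla^jU\|$ is the norm of a multilinear map on Euclidean space. We have $\|\eta\|_q\le C\sqrt k$ and $\|\nabla\eta\|\le C$. For a polynomial $U$ in $g$ put
$$
[U]_i=\max_{1\le j\le i}m^{(j-1)/2}\|\nabla^jU\|_{2^i},\qquad[U]=[U]_{2r+1}.
$$
For scalar $U$, the Gaussian Poincar\'e inequality states that $\|U-EU\|_2\le\|\nabla U\|_2$. We often apply it to odd $U$, for which $EU=0$.

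\begin{lem}\label{l1}
Let $S$ be a $k\times k$ matrix of quadratic forms in $g$. Suppose that for all real unit vectors $x,x'$ we have $x^\top Sx'=g^\top A_{xx'}g$, with $A_{xx'}$ complex symmetric, of norm at most $C/m$ and of rank at most $R$. Then $\|ES\|\le CR/m$, $\|\nabla^2S\|\le C/m$ and, for all $q\ge1$,
$$
\|S-ES\|_q\le C\frac{\sqrt{R(k+q)}+k+q}m,\qquad\|\nabla S\|_q\le C\frac{\sqrt{R+k+q}}m .
$$
\end{lem}

\noindent{\bf Proof.}\ \ The first two bounds are immediate. The Hanson--Wright inequality (Rudelson and Vershynin, 2013), applied to real and imaginary parts, gives $\|g^\top Ag-\tr A\|_q\le C(\sqrt q\|A\|_F+q\|A\|)$, where $\|\cdot\|_F$ is the Frobenius norm. Applied to the form $\|A_{xx'}g\|^2$, it also gives $\|A_{xx'}g\|_q\le C\sqrt{R+q}/m$. The norms of $S-ES$ and $\nabla S$ are at most a constant times the maxima of $|g^\top A_{xx'}g-\tr A_{xx'}|$ and $\|A_{xx'}g\|$ over $x,x'$ in a $1/4$-net with at most $9^k$ points. Bound these maxima by using moments of order $q+k$.\eop

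We next decompose $\omt$. Let $z_i=\sqrt{n_i}\,\bar\xi_i$ for $i\le m$, and let $z_{m+1},\dots,z_N$ be orthonormal within-area contrasts of $\xi$. Under $\om$ they are independent $\Nc_k(0,V_i)$, with $V_i=n_i\Lambda_i$ for $i\le m$ and $V_i=\Sigma$ otherwise. Put
$$
U_1=\frac1N\sum_{i\le m,\,i\ne a}(z_iz_i^\top-V_i),\qquad U_2=\frac1{N-m}\sum_{i>m}(z_iz_i^\top-V_i),
$$
$$
\delta=\omt-\om,\qquad\delta_0=\Big(U_1-\frac mNU_2,\ U_2\Big),\qquad\delta_1=\delta-\delta_0 .
$$
Lemma \ref{l1} applies to $S_T$ and $S_W$ with $R\le2N$. The two least squares projections have rank at most $s$. Omitting them therefore changes $x^\top S_Tx'$ and $x^\top S_Wx'$ by forms of rank at most $4s$ and norm at most $C/m$. Hence $\delta_1$ is the sum of $(\Lc-{\rm id})(S_T-S_W,S_W)$, the constant $(-V_a/N,0)$, and a pair to which Lemma \ref{l1} applies with $R\le Cs$. Whenever $\xi=Ag$ with $\|A\|\le C$, we obtain
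\begin{equation}\label{del}
\|\delta_0-E\delta_0\|_q\le C\tau,\qquad\|\delta_1\|_q\le C\tau^2,\qquad\|\nabla\delta_1\|_q\le C\tau m^{-1/2}.
\end{equation}

Call a pair $\om^\dagger$ of symmetric matrices of quadratic forms in $\xi$ a \emph{quadratic estimator} if, under every $\om'\in\Bc(\rho_0)$ and for all $1\le q\le m$,
\begin{equation}\label{qe}
\|\om^\dagger-\om'\|_q\le C\sqrt{(k+s+q)/m},\qquad\|\nabla\om^\dagger\|_q\le Cm^{-1/2},\qquad\|\nabla^2\om^\dagger\|\le C/m .
\end{equation}
By Lemma \ref{l1}, examples are $(S_T-S_W,S_W)$, $\omt$, and every sum $\sum_t\alpha_tZ_t$ with complex constants satisfying $\sum_t\alpha_t=1$ and $|\alpha_t|\le9/\nu$. Markov's inequality, with $q$ a small multiple of $m$, shows that for fixed $t>0$ and small $c_0$,
\begin{equation}\label{tail}
P(\|\om^\dagger-\om'\|>t)\ \text{is negligible under }\om'.
\end{equation}

\begin{lem}\label{l2}
Let $F$ be holomorphic on $\Bc(\rho)$, $\rho\le\rho_0$, with values in a finite-dimensional normed space and $\|F\|\le b$. Let $F^\sharp$ be its Taylor polynomial at $\om$ of degree $\lfloor c_1m\rfloor$, where $c_1$ is small in terms of $\rho$. Then $\|F-F^\sharp\|\le Cbe^{-cm}$ on $\Bc(\rho/2)$ and $\|F^\sharp\|\le4b$ on $\Bc(3\rho/4)$. For every quadratic estimator $\om^\dagger$, under every $\om'\in\Bc(\rho/16)$,
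$$
\Big\|\sup_{0\le t\le1}\big\|F^{\sharp(j)}(\om+t(\om^\dagger-\om))\big\|\Big\|_q\le Cb,\qquad
\|\nabla^j\{F^\sharp(\om^\dagger)\}\|_q\le Cbm^{-j/2}\qquad(j\ge0).
$$
\end{lem}

\noindent{\bf Proof.}\ \ Let $d=\lfloor c_1m\rfloor$. At distance $x\rho$ from $\om$, the Taylor term of degree $i$ has norm at most $bx^i$, by Cauchy's estimate. This proves the first two claims and gives $\|F^\sharp\|\le2b\max(1,2x)^d$ for all $x$. Cauchy's estimate on a ball of radius $\rho/4$ then gives $\|F^{\sharp(j)}\|\le Cb\max(1,4x)^d$. For $x=\|\om^\dagger-\om\|/\rho$, (\ref{qe}) yields $\|x\|_{dq}\le1/4$ when $c_1$ and $c_0$ are small. Hence $E\max(1,4x)^{dq}\le2$, which proves the third claim. The last follows from the chain rule, (\ref{qe}) and H\"older's inequality.\eop

Define the polynomial $\Delta^\circ(\om')=\{H^\sharp(\omt)-H(\om')\}\eta$. The difference $\Delta(\om')-\Delta^\circ(\om')=\{H(\omh)-H^\sharp(\omt)\}\eta$ does not depend on the argument $\om'$.

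\begin{lem}\label{l3}
There is a radius $\rho$ with the following properties.

{\rm(1)} Under real $\om'\in\Bc(\rho)$, the norms $\|\Delta-\Delta^\circ\|_q$ and $\|G_i(\omh)-G_i^\sharp(\omt)\|_q$, $i=1,2,3$, are negligible.

{\rm(2)} Under every $\om'\in\Bc(\rho)$ and for every real unit vector $\ell$, the polynomial $\ell^\top\Delta^\circ(\om')$ is odd and $[\ell^\top\Delta^\circ(\om')]\le C$.
\end{lem}

\noindent{\bf Proof.}\ \ By (\ref{tail}) and (A3), outside an event of negligible probability we have $\omh=\omt\in\Bc(\rho_0/2)$, and there Lemma \ref{l2} applies. Since $D(\omh)\succeq I_N\otimes S_W/2$, the norms of $H(\omh)$ and $G_i(\omh)$ are always at most $C(m+\|S_T\|+\|S_W\|+\|S_W^{-1}\|)^C$. Also $(N-m)S_W\succeq\sum_tu_{0t}u_{0t}^\top$. The diagonal entries of the inverse of this Wishart matrix are bounded multiples of inverse chi-squared variables with $2\nu-k+1\ge cm$ degrees of freedom. Thus $\|S_W^{-1}\|_q\le Cm$. The Cauchy--Schwarz inequality now disposes of the exceptional event, proving (1). The same argument shows that these moments are finite throughout $\Omega$.

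For (2), $\omt$ is even and $\eta$ is linear in $g$. By Lemma \ref{l2} and Leibniz's rule,
$$
\|\nabla^j\Delta^\circ(\om')\|_q\le C(m^{-j/2}\sqrt k+m^{-(j-1)/2})\le Cm^{-(j-1)/2}.\eqno\Box
$$

The next lemma gains a factor $\tau$ over the Cauchy--Schwarz inequality. Bounded bilinear maps act between normed spaces and have norm at most $C$.

\begin{lem}\label{l4}
Let $\Upsilon$ be either a bounded bilinear function of $(\delta_0,\delta_0)$, or a polynomial in $\xi$ of degree at most two such that $\|E\Upsilon\|\le C\tau^2$ whenever $\xi=Ag$ with $\|A\|\le C$. Then, under $\om$, $\|E\,\mathfrak b(\delta_0,\Upsilon)\|\le C\tau^4$ for every bounded bilinear map $\mathfrak b$.
\end{lem}

\noindent{\bf Proof.}\ \ It suffices to replace the first argument by $U\in\{U_1,U_2\}$. Write $U=N_0^{-1}\sum_{i\in I}(z_iz_i^\top-V_i)$, where $N_0\ge cm$. For a real symmetric $W$, let $E_t$ denote expectation when $V_i$ is replaced by $V_i+tV_iWV_i$ in the law of $z_i$, $i\in I$. Differentiating the density gives
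$$
E[\tr(WU)\Upsilon]=\frac2{N_0}\frac d{dt}E_t\Upsilon\Big|_{t=0}.
$$
As $\Upsilon$ has degree at most four, $E_t\Upsilon$ has degree at most two in $t$. The derivative therefore equals $(E_t\Upsilon-E_{-t}\Upsilon)/(2t)$, and we take $t=c/\|W\|$. The numerator is $O(\tau^2)$. In the second case this is the hypothesis. In the first it follows from (\ref{del}), because $E_t\delta_0=-E_{-t}\delta_0$ makes the contributions of the means cancel. Thus $\|E[\tr(WU)\Upsilon]\|\le C\tau^2\|W\|/m$.

Now let $W$ be an independent standard normal element of the symmetric matrices with the Frobenius inner product. Then $U=E_W[\tr(WU)W]$ and $E\|W\|^2\le Ck$, so
$$
\|E\,\mathfrak b(U,\Upsilon)\|=\big\|E_W\,\mathfrak b\big(W,E[\tr(WU)\Upsilon\mid W]\big)\big\|\le C\tau^2k/m.\eqno\Box
$$

\pf{Proof of Theorem \ref{t1}}
Expectations and unmarked derivatives are taken at $\om$. Differentiation gives
$$
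B'[\delta_0]=n_a^{-1}\Big\{\Sigma\Lambda_a^{-1}U_1-\Big(\Psi+\frac mN\Sigma\Big)\Lambda_a^{-1}U_2\Big\}\Lambda_a^{-1}.
$$
For $z\sim\Nc_k(0,V)$ and symmetric $A$, we have $E[(zz^\top-V)A(zz^\top-V)]=VAV+\tr(AV)V$. Since $U_1$ and $U_2$ are independent,
\begin{equation}\label{g3}
E\{B'[\delta_0]\Lambda_aB'[\delta_0]^\top\}=G_3+O(k/m^2),
\end{equation}
where the error is the omitted term $i=a$.

Fix a unit vector $\ell$, and write $\ell^\top\Delta^\circ(\om)=R_0+R_1$ with $R_0=\ell^\top B'[\delta_0]\bar\xi_a$. As $\bar\xi_a$ is independent of $\delta_0$, (\ref{g3}) gives $ER_0^2=\ell^\top G_3\ell+O(\tau^4)$. By Lemma \ref{l3}(1), the first assertion follows once $ER_1^2$ and $ER_0R_1$ are shown to be $O(\tau^4)$.

We have
$$
R_1=\ell^\top\{H^\sharp(\omt)-H(\om)-H'[\delta]\}\eta+\ell^\top H'[\delta_1]\eta+\ell^\top L'[\delta_0]\xi .
$$
By Lemma \ref{l2} and (\ref{del}), the gradients of the first two terms have $L^2$ norm at most $C(\tau^2+\tau m^{-1/2}\sqrt k)\le C\tau^2$. In the third term, differentiating $\xi$ contributes $O(\tau m^{-1/2})$, because $\|L'\|\le Cm^{-1/2}$.

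To differentiate $\delta_0$ in that term, let $\Xi$ be the $N\times k$ matrix formed from $\xi$. By Lemma \ref{l1}, $\|\Xi\|_4\le C\sqrt m$, and the derivative of $\delta_0$ in any unit direction has Frobenius norm at most $C\|\Xi\|/m$. With respect to the Frobenius norm, the functional $W\mapsto\ell^\top L'[W]\xi$ has squared norm $E_W(\ell^\top L'[W]\xi)^2$, where $W$ is a standard normal pair of symmetric matrices. This squared norm has $L^2$ norm at most $CE\|W\|^2/m\le C\tau^2$. The contribution is again $O(\tau m^{-1/2})$. Since $R_1$ is odd, the Poincar\'e inequality gives $\|R_1\|_2\le C\tau^2$.

Let $\partial R_1$ be the gradient in $\bar\xi_a$ with the other $z_i$ fixed. Gaussian integration by parts gives $ER_0R_1=E\{\ell^\top B'[\delta_0]\Lambda_a\,\partial R_1\}$. In a unit direction $x$,
\begin{align*}
\partial_xR_1={}&\ell^\top\{B^\sharp(\omt)-B-B'[\delta_0]\}x+\ell^\top\{L^\sharp(\omt)-L\}\iota x+\ell^\top H^{\sharp\prime}(\omt)[\partial_x\delta_1]\eta\\
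={}&\tfrac12\ell^\top B''[\delta_0,\delta_0]x+\big\{\ell^\top B'[\delta_1]x+\ell^\top H'[\partial_x\delta_1]\eta\big\}+x^\top R_2 .
\end{align*}
By (\ref{hol}), (\ref{del}) and Lemma \ref{l2},
$$
\|R_2\|_2\le C(\tau^3+\tau/m+\tau^2m^{-1/2}\sqrt k)\le C\tau^3 ,
$$
so $R_2$ contributes $O(\tau^4)$. By (\ref{del}), the other two terms define vectors of the two types in Lemma \ref{l4}. Hence $ER_0R_1=O(\tau^4)$.

For the second assertion, completing the square gives, with $\om'=(\Psi',\Sigma')$ and $B=B(\om)$,
$$
G_1(\om')=(I-B)\Psi'(I-B)^\top+n_a^{-1}B\Sigma'B^\top-\{B(\om')-B\}\Lambda_a(\om')\{B(\om')-B\}^\top .
$$
Thus $\frac12G_1''[\delta_0,\delta_0]=-B'[\delta_0]\Lambda_aB'[\delta_0]^\top$. By Lemmas \ref{l2} and \ref{l3} and (\ref{del}),
$$
EG_1(\omh)=G_1+G_1'[E\delta]+\tfrac12EG_1''[\delta_0,\delta_0]+EG_1''[\delta_0,\delta_1]+\tfrac16EG_1'''[\delta_0,\delta_0,\delta_0]+O(\tau^4).
$$
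The last two expectations are $O(\tau^4)$ by Lemma \ref{l4}, applied with $\Upsilon=\delta_1$ and $\Upsilon=G_1'''[\,\cdot\,,\delta_0,\delta_0]$. By (\ref{g3}), $EG_1(\omh)=G_1-G_3+O(\tau^4+\|E\delta\|)$. For $i=2,3$, (\ref{hol}) and the same expansion give
$$
\|EG_i(\omh)-G_i\|\le C\tau^2(\|E\delta\|+\tau^2)\le C\tau^4 .
$$
Adding these expansions completes the proof.\eop

\medskip
Call a function $F$ of the real parameter \emph{regular of size} $b\le1$ if there are a radius $\rho$ and a holomorphic function $F^\circ$ on $\Bc(2\rho)$ such that:
\begin{itemize}
\item $F^\circ$ is real at real points, and $\|F^\circ\|\le Cb$;
\item for every real $\om'\in\Bc(\rho)$, $F$ extends holomorphically to the complex ball of radius $\rho/k$ about $\om'$, and $\|F-F^\circ\|$ is negligible on that ball.
\end{itemize}

\begin{lem}\label{l5}
Let $F$ be regular of size $b$, and let $J\le c_0m/\log(2k)$. There are a radius $\rho'$ and an even real polynomial $\widehat F^\circ$ in $\xi$ with the following properties.

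{\rm(1)} Under real $\om'\in\Bc(\rho')$, $\|\widehat F-\widehat F^\circ\|_q$ is negligible. For fixed $t>0$ and small $c_0$, outside an event of negligible probability, $\widehat F=\Uc F$ and $\|\widehat F-F(\om')\|\le t$.

{\rm(2)} Under every $\om'\in\Bc(\rho')$, $[\widehat F^\circ]\le Cbm^{-1/2}$.

{\rm(3)} Under $\om$, $\|E\widehat F-F(\om)\|\le C2^{-J}$.
\end{lem}

\noindent{\bf Proof.}\ \ Let $F^\sharp$ be the polynomial of Lemma \ref{l2} for $F^\circ$ on $\Bc(\rho)$. Put $\widehat F^\circ=\Uc F^\sharp$ and $\rho'=\rho/16$.

Let $w_1,\dots,w_\nu$ be independent copies of $w=2e^{\mathrm i\phi}$, where $\phi$ has density $(1+\cos\phi)/(2\pi)$ on $[0,2\pi]$. Then $Ew=1$ and $Ew^j=0$ for $j\ge2$. Put $h=\nu^{-1}\sum_{t\le\nu}w_t(Z_t-\omb)$. On expanding a multilinear form at $(h,\dots,h)$ and averaging over the $w_t$, every term with a repeated index vanishes. Therefore
\begin{equation}\label{rep1}
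\Uc F=\sum_{j=0}^J\frac{a_j}{j!}E_wF^{(j)}(\omb)[h,\dots,h],\qquad a_j=\frac{\nu^j(\nu-j)!}{\nu!}\le2^j,
\end{equation}
where we used $J\le\nu/2$. Let $z$ be uniform on the circle $|z|=4$, and let $\psi(z)=\sum_{j\le J}a_jz^{-j}$. Then $|\psi|\le2$ and $E_z\psi=1$. Applying (\ref{rep1}) to $F^\sharp$ and using Cauchy's formula, we get
\begin{equation}\label{rep2}
\widehat F^\circ=E_{w,z}\{\psi(z)F^\sharp(\omb+zh)\}.
\end{equation}
For each fixed $(w,z)$, the pair $\omb+zh$ equals $\sum_t\alpha_tZ_t$ with $\sum_t\alpha_t=1$ and $|\alpha_t|\le9/\nu$. It is thus a quadratic estimator, with constants free of $w$, $z$ and $J$. Lemma \ref{l2} and Minkowski's inequality prove (2), and also $\|\widehat F^\circ\|_q\le C$.

Now let $\om'$ be real. The event $\mathcal A=\{\omb\in\Bc(\rho/4)\}$ fails with negligible probability. On $\mathcal A$, $F-F^\sharp$ is negligible on the complex ball of radius $\rho/(4k)$ about $\omb$. By (\ref{rep1}) and Cauchy's estimate, on $\mathcal A$,
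$$
\|\Uc F-\widehat F^\circ\|\le Ce^{-cm}\sum_{j\le J}(8k/\rho)^jE_w\|h\|^j .
$$
For fixed $w$, $h$ has mean zero, and Lemma \ref{l1} gives $\|h\|_{Jq}\le1$. The $L^q$ norm of the right side is thus at most $C(Ck)^Je^{-cm}$, which is negligible by the bound on $J$.

In (\ref{rep2}), subtract $F^\sharp(\om')$ and split the average according to whether $\|\omb+zh-\om'\|\le t$, for a small fixed $t$. The first part has norm at most $Ct$. The second has negligible $L^q$ norm, by (\ref{tail}) and Lemma \ref{l2}. Hence $\|\Uc F-F(\om')\|\le Ct$ outside an event of negligible probability. In that case $\|\Uc F\|\le m$, so $\widehat F=\Uc F$. On the exceptional event use $\|\widehat F\|\le m$ and $\|\widehat F^\circ\|_{2q}\le C$. After renaming $t$, this proves (1).

Under $\om$, independence and (\ref{U}) show that $E[\widehat F^\circ\mid\omb]$ is the Taylor polynomial of degree $J$ at zero of $u\mapsto F^\sharp(\omb+u(\om-\omb))$, evaluated at $u=1$. On $\mathcal A$ this function is bounded by $C$ for $|u|\le2$. Therefore $\|E[\widehat F^\circ\mid\omb]-F^\sharp(\om)\|\le C2^{-J}$ on $\mathcal A$. All other errors are negligible, hence at most $C2^{-J}$. This proves (3).\eop

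\pf{Proof of Theorem \ref{t2}}
We show that $M$ is regular of size one. The function
$$
M^\circ(\om')=G_1(\om')+G_2(\om')+E_{\om'}[\Delta^\circ(\om')\Delta^\circ(\om')^\top]
$$
is holomorphic on a ball of constant radius. By Lemma \ref{l3}(2) and the Poincar\'e inequality, $E_{\om'}|\ell^\top\Delta^\circ(\om')|^2\le C$ for every real unit $\ell$. Hence $\|M^\circ\|\le C$ on that ball.

Let $\varphi_{\om'}$ be the density of $\Nc(0,D(\om'))$, continued holomorphically in the parameter. For real $\om'$ near $\om$ and small complex $h$,
$$
|\varphi_{\om'+h}(\xi)/\varphi_{\om'}(\xi)|\le\exp\{C\|h\|(Nk+\|\xi\|^2)\}.
$$
For $\|h\|\le\rho/k$, this ratio has $L^2$ norm at most $e^{C\rho m}$ under $\om'$. The identity
\begin{equation}\label{lr}
E_{\om'+h}U=E_{\om'}[U\varphi_{\om'+h}/\varphi_{\om'}]
\end{equation}
therefore continues the last term of (\ref{M}) holomorphically to such $h$. Applied locally, the same argument gives analyticity on all of $\Omega$. For polynomials $U$, (\ref{lr}) agrees with our definition of expectation under $\om'+h$, by the identity theorem. The integrands of $M$ and $M^\circ$ differ negligibly in $L^2$ under $\om'$, by Lemma \ref{l3}(1). By the Cauchy--Schwarz inequality,
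$$
\|M(\om'+h)-M^\circ(\om'+h)\|\le Ce^{-cm+C\rho m},
$$
which is negligible for small $\rho$. So $M$ is regular of size one.

Part (1) is now Lemma \ref{l5}(3). By Lemma \ref{l5}(2) and the Poincar\'e inequality, $\ell^\top\widehat M^\circ\ell$ has variance at most $C/m$. Together with Lemma \ref{l5}(1) and $2^{-J}\le1/m$, this gives (2). Finally,
\begin{equation}\label{low}
\MSEM\succeq G_1=\Psi^{1/2}(I+n_a\Psi^{1/2}\Sigma^{-1}\Psi^{1/2})^{-1}\Psi^{1/2}\succeq\Psi/(1+K^3).
\end{equation}
Part (3) follows from Lemma \ref{l5}(1) and $\|\widehat M\|\le m$.\eop

\begin{lem}\label{l6}
{\rm(1)} For scalar polynomials $F_1,\dots,F_j$ in $g$ and $2\le j\le2r+1$, the joint cumulant satisfies
$$
|\kappa(F_1,\dots,F_j)|\le Cm^{-(j-2)/2}\prod_i[F_i].
$$

{\rm(2)} Let $F$ be a real polynomial with $[F]\le C$ and cumulants $\kappa_j$. Let $e_0\sim\Nc(0,\sigma^2)$ be independent of $g$, with $c\le\sigma^2\le C$. Then
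$$
P\{e_0+F-EF\le Q(\sigma^2+\kappa_2,\kappa_3,\dots,\kappa_{2r+1})\}=1-\alpha/2+O(m^{-r}).
$$
\end{lem}

\noindent{\bf Proof.}\ \ With $g'$ an independent copy of $g$, put
$$
\Gamma(U,F)=\int_0^1E_{g'}\big\{(\nabla U)(ug+\sqrt{1-u^2}\,g')\big\}^\top\nabla F(g)\,du .
$$
The Gaussian covariance identity states that ${\rm Cov}(U,f(F))=E[\Gamma(U,F)f'(F)]$. Leibniz's rule and H\"older's inequality give
$$
[\Gamma(U,F)]_{i-1}\le Cm^{-1/2}[U]_i[F]_i\quad(i\ge2),\qquad E|\Gamma(U,F)|\le[U]_1[F]_1 .
$$
For real centered $F$, let $\Gamma_0=F$ and $\Gamma_j=\Gamma(\Gamma_{j-1},F)$. By induction, $E|\Gamma_j|\le Cm^{-(j-1)/2}[F]^{j+1}$ for $1\le j\le2r+1$. With $\chi(t)=Ee^{\mathrm itF}$, repeated use of the covariance identity yields
\begin{equation}\label{ode}
-\mathrm i\chi'(t)=\chi(t)\sum_{j=1}^{2r}(\mathrm it)^jE\Gamma_j+(\mathrm it)^{2r+1}E[\Gamma_{2r+1}e^{\mathrm itF}].
\end{equation}
Comparing Taylor coefficients of $\chi'/\chi$ at zero gives $\kappa_{j+1}=j!E\Gamma_j$ for $j\le2r$. This proves (1) for equal real arguments. Polarization and multilinearity give the general case.

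For (2), put $\Theta(t)=\sum_{j=2}^{2r+1}\kappa_j(\mathrm it)^j/j!$. Equation (\ref{ode}) reads $\chi'=\Theta'\chi+O(|t|^{2r+1}m^{-r})$. For $|t|\le m^{1/6}$ the terms of $\Theta$ of degree at least three are bounded, by (1). Hence ${\rm Re}\{\Theta(t)-\Theta(u)\}\le C$ for $|u|\le|t|$, and integration gives
$$
|\chi(t)-e^{\Theta(t)}|\le C|t|^{2r+2}m^{-r}.
$$
Multiply by $e^{-\sigma^2t^2/2}$ and expand the exponential of the terms of degree at least three, keeping the terms of weight less than $2r$. Let $x_2=\sigma^2+\kappa_2$ and $\gamma_j=\kappa_jx_2^{-j/2}$. For $|t|\le m^{1/6}$, the characteristic function of $e_0+F$ then differs from the Fourier--Stieltjes transform of $\mathcal E(x/\sqrt{x_2};\gamma)$ by at most $Cm^{-r}|t|e^{-ct^2}$. For larger $|t|$ both transforms are at most $Ce^{-ct^2}$. Fourier inversion gives
$$
\sup_x\big|P(e_0+F\le x)-\mathcal E(x/\sqrt{x_2};\gamma)\big|\le Cm^{-r}.
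$$
Since $\gamma_j=O(m^{-(j-2)/2})$, the definition of $\pi$ completes the proof.\eop

\pf{Proof of Theorem \ref{t3}}
We claim that $\zeta_{j+1}-\zeta_j$ is regular of size $m^{-j}$ for $0\le j\le r$. Suppose that this holds for all smaller indices. Let $\widehat\zeta_j^\circ$ be the sum of the polynomials that Lemma \ref{l5} attaches to $\zeta_i-\zeta_{i-1}$, $1\le i\le j$, with $\widehat\zeta_0^\circ=0$. By Lemma \ref{l5}(1) and the linearity of $\Uc$, $\|\widehat\zeta_j-\widehat\zeta_j^\circ\|_q$ is negligible under real parameters near $\om$. Under all complex parameters near $\om$,
\begin{equation}\label{inc}
[\widehat\zeta_j^\circ]\le Cm^{-1/2},\qquad[\widehat\zeta_j^\circ-\widehat\zeta_{j-1}^\circ]\le Cm^{1/2-j}\quad(j\ge1).
\end{equation}

Let $\kappa_{ij}^\circ(\om')$, $2\le i\le2r+1$, be the cumulants under $\om'$ of $T_j^\circ=\ell^\top\Delta^\circ(\om')-\widehat\zeta_j^\circ$. They are holomorphic, and they are bounded by Lemma \ref{l6}(1), since $[T_j^\circ]\le C$. Apply (\ref{lr}) to the powers of $T_j$ and $T_j^\circ$, as in the proof of Theorem \ref{t2}. This shows that $\kappa_{ij}$ is regular, with approximant $\kappa_{ij}^\circ$.

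By (\ref{low}), $\sigma^2+\kappa_{2j}^\circ\ge c$ at $\om$. By Cauchy's estimate, its real part is at least $c/2$ on a smaller ball of constant radius. The function $Q$ is holomorphic and Lipschitz on bounded subsets of $\{{\rm Re}\,x_2\ge c/4\}$. Hence $\zeta_{j+1}$ is regular of size one, with approximant
$$
\zeta_{j+1}^\circ=Q(\sigma^2+\kappa_{2j}^\circ,\kappa_{3j}^\circ,\dots,\kappa_{2r+1,j}^\circ).
$$
This settles $j=0$. For $j\ge1$ and $i\ge3$, multilinearity, Lemma \ref{l6}(1) and (\ref{inc}) give
$$
|\kappa_{ij}^\circ-\kappa_{i,j-1}^\circ|\le Cm^{-1/2}m^{1/2-j}=Cm^{-j}.
$$
For $i=2$, the odd polynomial $\ell^\top\Delta^\circ$ is uncorrelated with every even polynomial, so
$$
|\kappa_{2j}^\circ-\kappa_{2,j-1}^\circ|=\big|\kappa(\widehat\zeta_j^\circ-\widehat\zeta_{j-1}^\circ,\ \widehat\zeta_j^\circ+\widehat\zeta_{j-1}^\circ)\big|\le Cm^{-j}.
$$
Thus $|\zeta_{j+1}^\circ-\zeta_j^\circ|\le Cm^{-j}$, and the claim follows.

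Now work under $\om$. Write $T=\ell^\top(\EB-\theta_a)=e_0+\ell^\top\Delta(\om)$, where $e_0\sim\Nc(0,\sigma^2)$ is independent of the least squares residuals, and hence of $T_r$. Then
$$
P(T\le\widehat\zeta_r)=E\Phi(-T_r/\sigma)=E\Phi(-T_r^\circ/\sigma)+O(e^{-cm}).
$$
By Lemma \ref{l5}(3), the claim and $2^{-J}\le m^{-r}$,
$$
-ET_r^\circ=\zeta_r(\om)+O(2^{-J})=\zeta_{r+1}^\circ(\om)+O(m^{-r}).
$$
Lemma \ref{l6}(2) with $F=T_r^\circ$ therefore gives $P(T\le\widehat\zeta_r)=1-\alpha/2+O(m^{-r})$.

Since $\sigma^2+\kappa_{20}=\ell^\top\MSEM\,\ell$ and the higher cumulants are $O(m^{-1/2})$, we also have
$$
E\widehat\zeta_r^\circ=\zeta_1(\om)+O(m^{-1})=z_{\alpha/2}(\ell^\top\MSEM\,\ell)^{1/2}+O(m^{-1/2})\ge c .
$$
By (\ref{inc}) and Lemma \ref{l6}(1), $\sqrt m\,\widehat\zeta_r^\circ$ has bounded central moments up to order $2r$. This proves the assertion on the length, and gives $P(\widehat\zeta_r<0)\le Cm^{-r}$. Changing the signs of all $v_i$ and $\varepsilon_{ij}$ changes the sign of $T$ and preserves $\widehat\zeta_r$. Consequently
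$$
P(|T|\le\widehat\zeta_r)=2P(T\le\widehat\zeta_r)-1+O(m^{-r})=1-\alpha+O(m^{-r}).\eqno\Box
$$

\pf{Proof of Proposition \ref{p1}}
Here $\widehat\beta$ is the overall mean $\bar y$. Put $V=\Sigma/n$ and $\Lambda=\Psi+V$, so that $V\Lambda^{-1}V=\Sigma_*$. The unbiased estimators are
$$
\widetilde V=S_W/n,\qquad\widetilde\Lambda=\frac1{m-1}\sum_i(\bar y_i-\bar y)(\bar y_i-\bar y)^\top .
$$
They are independent normalized Wishart matrices with $f$ and $m-1$ degrees of freedom. As in Lemma \ref{l3}, replacing $\omh$ by $\omt$ causes negligible errors. Using $E\widetilde\Lambda^{-1}=\lambda\Lambda^{-1}$ and the second moments of the Wishart distribution, we find, for $S=\widetilde V\widetilde\Lambda^{-1}\widetilde V$,
$$
ES=\lambda\Big(1+\frac{k+1}f\Big)\Sigma_*,\qquad E[\tr(\widetilde\Lambda^{-1}\widetilde V)\widetilde V]=\lambda\Big(k+\frac2f\Big)\Sigma_* .
$$
Now $\Delta=-(\widetilde V\widetilde\Lambda^{-1}-V\Lambda^{-1})(\bar y_a-\bar y)$. Averaging over the exchangeable areas gives $E\Delta\Delta^\top=(1-1/m)(ES-\Sigma_*)$. Moreover,
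$$
G_1+G_2=V-\Big(1-\frac1m\Big)\Sigma_*,\qquad G_3=(k+1)\Big(\frac1m+\frac1f\Big)\Sigma_*,
$$
$$
\msem=\widetilde V-\Big(1-\frac1m\Big)S+\frac{2(k+1)}mS+\frac2f\{S+\tr(\widetilde\Lambda^{-1}\widetilde V)\widetilde V\}.
$$
Substitution, with $\lambda(m-k-2)=m-1$, gives both formulas.

Up to a negligible error, $\MSEM$ is a multiple of $\Sigma$, with a factor that is free of $\Sigma$ and at least $1/(n+1)$. Its first diagonal entries at the two stated parameters thus differ by at least $cm^{-1/2}$. The two laws of $y-X\beta$ differ by a variance factor $1+m^{-1/2}$ in $N$ coordinates, so their Kullback--Leibler divergence is at most $CN/m\le C$. Le Cam's two-point bound proves the last assertion.\eop

\begin{thebibliography}{99}
\bibitem{a} Acero, W., Morales, D. and Molina, I. (2026). Pseudo empirical best prediction of multiple characteristics in small areas. arXiv:2603.10136.
\bibitem{b} Battese, G.E., Harter, R.M. and Fuller, W.A. (1988). An error-components model for prediction of county crop areas using survey and satellite data. {\it J. Amer. Statist. Assoc.} {\bf 83}, 28--36.
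\bibitem{c} Chang, W. and Kuchibhotla, A.K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\bibitem{d} Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. {\it Ann. Statist.} {\bf 36}, 1221--1245.
\bibitem{e} Das, K., Jiang, J. and Rao, J.N.K. (2004). Mean squared error of empirical predictor. {\it Ann. Statist.} {\bf 32}, 818--840.
\bibitem{f} Datta, G.S., Day, B. and Basawa, I. (1999). Empirical best linear unbiased and empirical Bayes prediction in multivariate small area estimation. {\it J. Statist. Plann. Inference} {\bf 75}, 269--279.
\bibitem{g} Diao, L., Smith, D.D., Datta, G.S., Maiti, T. and Opsomer, J.D. (2014). Accurate confidence interval estimation of small area parameters under the Fay--Herriot model. {\it Scand. J. Statist.} {\bf 41}, 497--515.
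\bibitem{h} Fuller, W.A. and Harter, R.M. (1987). The multivariate components of variance model for small area estimation. In {\it Small Area Statistics}. Wiley.
\bibitem{i} Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction. {\it J. R. Statist. Soc.} B {\bf 68}, 221--238.
\bibitem{j} Ito, T. and Kubokawa, T. (2018). Empirical best linear unbiased predictors in multivariate nested-error regression models. arXiv:1804.09940.
\bibitem{k} Kackar, R.N. and Harville, D.A. (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. {\it J. Amer. Statist. Assoc.} {\bf 79}, 853--862.
\bibitem{l} Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. {\it J. Eur. Math. Soc.} {\bf 23}, 765--843.
\bibitem{m} Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.
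\bibitem{n} Nourdin, I. and Peccati, G. (2010). Cumulants on the Wiener space. {\it J. Funct. Anal.} {\bf 258}, 3775--3791.
\bibitem{o} Ortega-Cerd\`a, J., Ouna\"ies, M. and Seip, K. (2009). The Sidon constant for homogeneous polynomials. arXiv preprint.
\bibitem{p} Prasad, N.G.N. and Rao, J.N.K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.} {\bf 85}, 163--171.
\bibitem{q} Rao, J.N.K. and Rao, J.S. (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.
\bibitem{r} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\it Electron. Commun. Probab.} {\bf 18}, no.~82.
\bibitem{s} Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. {\it Ann. Statist.} {\bf 42}, 1233--1261.
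\end{thebibliography}
\end{document}
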